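# Lim's Fixed Point Theorem Fails for Closed Values in Every Uniformly Convex Space Not Isomorphic to a Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Set-valued variational inclusions are usually posed for Lipschitz operators with closed bounded values. We ask in which spaces they remain solvable without strong monotonicity or compactness. The simplest case is $u\in Tu$, where $T$ is nonexpansive in the Hausdorff metric. We prove that every uniformly convex Banach space not isomorphic to a Hilbert space carries a fixed point free nonexpansive mapping whose values are nonempty closed, not necessarily convex, subsets of the unit ball. In a Hilbert space, a perturbed proximal point algorithm finds a fixed point of every nonexpansive mapping with such values. Hence a Banach space is isomorphic to a Hilbert space if and only if it has an equivalent uniformly convex norm for which Lim's theorem holds with closed values in place of compact ones. The main step is an isomorphic form, for uniformly convex spaces, of Kakutani's theorem on norm-one projections.

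**Keywords:** Set-valued variational inclusion; Nonexpansive mapping; Norm-one projection; Characterization of Hilbert space

## 1. Introduction

Many variational inequalities and set-valued equations in a Hilbert space $H$ are cases of the following problem. Given a maximal monotone operator $A$, single-valued mappings $N,g$, and mappings $T,V$ with closed bounded values, find $u\in H$, $w\in Tu$, $y\in Vu$ such that

$$0\in N(w,y)+A(g(u)). \tag{1.1}$$

Noor [2] treated (1.1) under strong monotonicity, and Chang [3] carried it over to Banach spaces. Li and Shi [1] assumed only monotonicity, but their convergence theorem needs $\dim H<\infty$.

A Lipschitz operator that is monotone for *all* choices of its values is single-valued (see [4] for this phenomenon). A set-valued theory should therefore require monotonicity only for *some* choice, as for the relaxed one-sided Lipschitz operators of [5,6]. The basic example is $I-T$ with $T$ nonexpansive in the Hausdorff metric. Then (1.1) reduces to

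$$0\in u-Tu, \tag{1.2}$$

which makes sense in every Banach space.

Nadler [7] solved (1.2) for contractions with closed bounded values. After the Hilbert space theorem of Markin [8], Lim [9] solved it for nonexpansive self-maps of bounded closed convex sets in uniformly convex spaces, provided that the values are compact. The related theorems known to us also need compactness (see [10]) or a further hypothesis, such as convexity of $I-T$ [11]. For single-valued mappings, the recent preprint [12] covers all reflexive spaces.

The purpose of this paper is to determine, up to isomorphism, where compactness can be dropped from Lim's theorem. Our main result, Theorem 3.2, is the following.

*If $X$ is uniformly convex and not isomorphic to a Hilbert space, then (1.2) has no solution for some nonexpansive $T$ on $X$ with nonempty closed values in the unit ball.*

No basis, lattice structure or symmetry of $X$ is assumed. The proof depends on the functionals whose kernels are ranges of norm-one projections.

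* If these functionals norm no closed subspace of finite codimension, we construct $T$ (Lemma 3.3). The construction borrows from Besicovitch's solution of the lion and man problem [13] and from Blackwell's approachability [14].
* If they do norm such a subspace, then $X$ is isomorphic to a Hilbert space (Lemma 3.4). This is an isomorphic counterpart of Kakutani's theorem [15], and we derive it from Hensley's theorem on sections of convex bodies [16].

To make the characterization self-contained, we first prove the Hilbert space half by an algorithm of the kind considered in [1].

## 2. Preliminary

All spaces are real. We write $B_X$ for the closed unit ball, $CB(X)$ for the nonempty closed bounded subsets of $X$, and $d_H$ for the Hausdorff metric. If $X$ is uniformly convex, then for $0<\eta\le1$ there is $\delta(\eta)\in(0,1)$ such that

$$\|x\|,\|y\|\le r,\quad \|x-y\|\ge\eta r\quad\Longrightarrow\quad \|(x+y)/2\|\le(1-\delta(\eta))r. \tag{2.1}$$

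Such a space is reflexive, and its quotients are uniformly convex.

**Definition 2.1** A mapping $T:X\to CB(X)$ is *nonexpansive* if $d_H(Tx,Tx')\le\|x-x'\|$ for all $x,x'$. The space $X$ has *property (F)* if every such $T$ with bounded range has a fixed point.

A nonexpansive $T$ has a closed graph. Moreover, for $z\in Tx$, $x'\in X$ and $\theta>0$, there is $z'\in Tx'$ with

$$\|z'-z\|\le(1+\theta)\|x'-x\|. \tag{2.2}$$

If Lim's theorem holds for closed values on $B_X$, then $X$ has property (F), by scaling and restriction.

**Definition 2.2** An operator $M:H\to2^H$ with nonempty values is *relaxed monotone* with constant $L\ge1$ if, for all $x,x'\in H$, $m\in Mx$ and $\theta>0$, there is $m'\in Mx'$ such that

$$\|m'-m\|\le L\|x'-x\|,\qquad \langle m'-m,x'-x\rangle\ge-\theta\|x'-x\|^2 .$$

By (2.2), $I-T$ is relaxed monotone with $L=3$ when $T$ is nonexpansive.

**Definition 2.3** A *contractive pair* is a pair $(\ell,w)\in X^*\times X$ such that $\|\ell\|=\ell(w)=1$ and

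$$\|x-\ell(x)w\|\le\|x\|,\qquad\forall x\in X.$$

We put $\sigma(x)=\sup|\ell(x)|$, the supremum being over all contractive pairs, and $\sigma=0$ if there are none.

For a contractive pair we have $1\le\|w\|\le2$. If $X$ is uniformly convex, then

$$|\ell(x)|\ge\eta\|x\|\quad\Longrightarrow\quad\|x-\ell(x)w\|\le(1-\delta(\eta))\|x\|. \tag{2.3}$$

Indeed, the projection $Px=x-\ell(x)w$ maps $(x+Px)/2$ to $Px$, and (2.1) applies to $x$ and $Px$.

We use three known results.

**Lemma 2.1** [17] Let $\Phi$ be continuous and bounded below on a complete metric space. For every point $\xi_0$ and every $\theta>0$ there is $\xi$ such that $\Phi(\xi)\le\Phi(\xi_0)$ and $\Phi(\xi')\ge\Phi(\xi)-\theta d(\xi,\xi')$ for all $\xi'$.

**Lemma 2.2** (Enflo; see [18]) A uniformly convex space has an equivalent uniformly smooth norm $|\cdot|$. Thus $|\cdot|$ has a derivative $m_y$, of dual norm one, at each $y\ne0$. For each $r>0$ we have $|y+h|=|y|+m_y(h)+o(|h|)$ uniformly for $|y|\ge r$.

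**Lemma 2.3** [16] There is an absolute constant $C_0\ge1$ with the following property. Every normed space $E$ with $2\le\dim E<\infty$ has an inner product for which the volumes of any two central hyperplane sections of $B_E$ differ by a factor of at most $C_0$. One takes an inner product for which $B_E$ has scalar covariance.

## 3. Main result

In this section we first solve the inclusion in Hilbert spaces and then prove the converse.

If $g$ is bijective, the substitution $x=g(u)$ turns (1.1) into $0\in Fx$, where $F=M+A$ and $Mx=N(Tg^{-1}x,Vg^{-1}x)$.

**Algorithm 3.1** Fix $\varepsilon_k>0$ and $\eta_k\in[0,1)$ with $\sum\varepsilon_k<\infty$ and $\sum\eta_k^2<\infty$. Choose $f_0\in Fx_0$. At step $k$, stop if $f_k=0$. Otherwise put $p_k=-f_k/\|f_k\|$. For $i\ge1$ let $c_{i,0}=p_0$, and for $k\ge1$ let

$$c_{i,k}=\begin{cases}p_k,&\|p_k-c_{i,k-1}\|>2^{-i},\\ c_{i,k-1},&\text{otherwise.}\end{cases}$$

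Put $b_k=-\sum_{i\ge1}2^{-i}c_{i,k}$ and $\beta_k=1/(\varepsilon_k\|f_k\|)$. Find $f_{k+1}\in Fx_{k+1}$ such that

$$b_k+e_k=x_{k+1}+\beta_kf_{k+1},\qquad\|e_k\|\le\eta_k\|x_{k+1}-b_k\|, \tag{3.1}$$

$$\langle x_{k+1}-x_k,f_{k+1}-f_k\rangle\ge-\varepsilon_k\|f_k\|. \tag{3.2}$$

**Remark 3.1** The error test is of the type used by Han and He [19]. The choice of $b_k$ is a strategy for a point-slice game of the kind studied by Deville and Matheron [20]. The next lemma shows that each step is possible, even with $e_k=0$. Its proof follows the usual argument for coderivative criteria [21].

**Lemma 3.1** Let $M$ be relaxed monotone, let $A$ be maximal monotone, and let $F=M+A$ have a closed graph. For $f_0\in Fx_0$, $b\in H$ and $\beta,\varepsilon>0$, there are $x$ and $f\in Fx$ with

$$x+\beta f=b,\qquad\langle x-x_0,f-f_0\rangle\ge-\varepsilon .$$

**Proof.** Replacing $F$ by $\beta F$, we may assume $\beta=1$. Fix $\kappa\in(0,1)$ and $\tau>0$, and put

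$$\alpha=1-\kappa^2,\qquad\lambda=\alpha/(16L^2),\qquad K=4+4L+4/\lambda .$$

On the graph of $F$, with the sum metric, consider

$$\Phi(x,f)=\|x+f-b\|+\kappa\big(\tau^2+\|(x-x_0)-(f-f_0)\|^2\big)^{1/2}.$$

Let $(x,f)$ be the point given by Lemma 2.1 for $(x_0,f_0)$ and $\theta=\alpha/(4K)$.

Suppose that $x+f\ne b$. The partial gradients of $\Phi$ are then $u=p+q$ and $v=p-q$, with $\|p\|=1$ and $\|q\|\le\kappa$. Hence $\langle u,v\rangle\ge\alpha$.

Write $f=m+a$ with $m\in Mx$, $a\in Ax$, and let $s>0$. By Minty's theorem there is $a+\Delta a\in A(x+\Delta x)$ with

$$r:=\Delta x+sv=-\lambda(\Delta a+su).$$

Monotonicity of $A$ gives $\|\Delta x\|\le4s$ and $\lambda\|\Delta a\|\le4s$. Choose $m+\Delta m\in M(x+\Delta x)$ with $\|\Delta m\|\le4Ls$ and $\langle\Delta m,\Delta x\rangle\ge-\alpha s^2/4$. Put $\Delta f=\Delta m+\Delta a$. Then $\|\Delta x\|+\|\Delta f\|\le Ks$ and $\langle\Delta x,\Delta f\rangle\ge-\alpha s^2/4$. Also

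$$\langle\Delta x+sv,\Delta f+su\rangle=\langle r,\Delta m\rangle-\|r\|^2/\lambda\le\lambda\|\Delta m\|^2/4\le\alpha s^2/4 .$$

Expanding the left side gives $\langle u,\Delta x\rangle+\langle v,\Delta f\rangle\le-\alpha s/2$. For small $s$ this contradicts the choice of $(x,f)$.

Hence $x+f=b$. With $D=\|x_0+f_0-b\|$, the inequality $\Phi(x,f)\le D+\tau$ gives

$$4\langle x-x_0,f-f_0\rangle=D^2-\|(x-x_0)-(f-f_0)\|^2\ge D^2-(D+\tau)^2/\kappa^2 .$$

It remains to take $\kappa$ near $1$ and $\tau$ near $0$. ∎

**Theorem 3.1** Let $F$ be as in Lemma 3.1. If Algorithm 3.1 does not stop and $\{x_k\}$ is bounded, then $\{x_k\}$ converges strongly to a zero of $F$.

**Proof.** Put $R=1+\sup\|x_k\|$, $y_k=x_{k+1}-b_k$ and $t_k=\langle x_k,p_k\rangle$. By (3.1), $\|f_{k+1}\|\le2R\varepsilon_k\|f_k\|$. Thus $f_k\to0$, and (3.2) gives

$$\langle x_{k+1}-x_k,p_k\rangle\ge-(1+4R^2)\varepsilon_k .$$

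The vector $y_k-e_k$ is a positive multiple of $p_{k+1}$. So $\langle y_k,p_{k+1}\rangle\ge0$, and the component of $y_k$ orthogonal to $p_{k+1}$ has norm at most $\eta_k\|y_k\|$. Therefore

$$\langle y_k,p_{k+1}\rangle\ge(1-\eta_k^2)\|y_k\|\ge\langle y_k,p_k\rangle-R\eta_k^2 .$$

With the summable sequence $\rho_k=(1+4R^2)\varepsilon_k+R\eta_k^2$, we obtain

$$t_{k+1}-t_k\ge\langle b_k,p_{k+1}-p_k\rangle-\rho_k. \tag{3.3}$$

Hence $S_n=\sum_{k<n}\langle b_k,p_{k+1}-p_k\rangle$ is bounded above.

The $p_k$ are unit vectors, and the update rule gives

$$\|c_{i,k}-p_{k+1}\|^2=\|c_{i,k+1}-p_{k+1}\|^2+\|c_{i,k+1}-c_{i,k}\|^2.$$

It follows that

$$2S_n=\sum_i2^{-i}\Big(\|c_{i,n}-p_n\|^2+\sum_{k<n}\|c_{i,k+1}-c_{i,k}\|^2\Big). \tag{3.4}$$

Every change of $c_{i,k}$ has size greater than $2^{-i}$, so for each $i$ there are only finitely many changes. Since $\|p_k-c_{i,k}\|\le2^{-i}$, the sequence $\{p_k\}$ is Cauchy. Also $\{b_k\}$ converges, and so does $\{S_n\}$ by (3.4).

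By (3.3), the bounded sequence $t_n-S_n+\sum_{k<n}\rho_k$ is nondecreasing, so $\{t_n\}$ converges. Thus

$$x_{k+1}=b_k+(t_{k+1}-\langle b_k,p_{k+1}\rangle)p_{k+1}+O(\eta_k)$$

converges. Its limit is a zero of $F$ because the graph is closed. ∎

**Corollary 3.1** Every Hilbert space has property (F). Moreover, every nonexpansive self-map with nonempty closed values of a nonempty bounded closed convex set $C\subset H$ has a fixed point.

**Proof.** Take $M=I-T$, $A=0$ and $\eta_k=0$. By (3.1), $x_{k+1}$ is a convex combination of $b_k$ and a point of $Tx_{k+1}$. So $\{x_k\}$ is bounded, and either the algorithm stops at a fixed point or Theorem 3.1 applies. For the second assertion, apply (F) to $T\circ P_C$. ∎

We now turn to the converse, for which we need three lemmas.

**Lemma 3.2** Let $X$ be uniformly convex, $\|d\|=1$ and $\sigma(d)<\gamma\le1$. There is $\kappa\in(0,1)$ with the following property. For every unit $\ell\in X^*$ with $|\ell(d)|\ge\gamma$ and every unit $w\in X$, there are unit vectors $v\in X$ and $\varphi\in X^*$ such that

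$$\varphi(v)=1,\qquad\ell(v)\ge\kappa,\qquad\varphi(w)\ge\kappa .$$

**Proof.** Suppose that $\ell,w$ violate the conclusion for some $\kappa\le\gamma/16$. The right derivative of the norm at $x\ne0$ in the direction $w$ is the maximum of $\varphi(w)$ over the unit functionals norming $x$. So this derivative is less than $\kappa$ whenever $\ell(x)\ge\kappa\|x\|$.

Let $\|x\|\le1$ and $\ell(x)\ge4\kappa$. For $0\le t\le3$ we have $\|x+tw\|\le4$. Hence $\|x+tw\|\le1+\kappa t$ as long as $\ell(x+tw)\ge4\kappa$. Since $\|x+3w\|\ge2$, there is $t\in[0,3]$ with

$$\ell(x+tw)=4\kappa,\qquad\|x+tw\|\le1+3\kappa .$$

Taking $x=\pm d$ gives $\ell(w)\le-\gamma/4$. Put $u=w/\ell(w)$, so that $1\le\|u\|\le4/\gamma$. Since $x-\ell(x)u=x+tw-4\kappa u$, we get

$$\|x-\ell(x)u\|\le1+19\kappa/\gamma. \tag{3.5}$$

This inequality is immediate when $|\ell(x)|\le4\kappa$. By symmetry it therefore holds on all of $B_X$.

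If the lemma is false, we obtain such $\ell_k,u_k$ with $\kappa_k\to0$. Pass to a subsequence along which $\ell_k\to\ell$ and $u_k\to u$ weakly. Then $\|\ell\|\le1$ and $|\ell(d)|\ge\gamma$. By (3.5), the operator $Qx=\ell(x)u$ satisfies $\|I-Q\|\le1$.

We claim that $u\ne0$. Otherwise the vectors $d-\ell_k(d)u_k$ tend weakly to $d$, and their norms have upper limit at most $1$. By uniform convexity they tend to $d$ in norm. This is impossible, since $\|\ell_k(d)u_k\|\ge\gamma$.

Applying $I-Q$ to $u$ shows that $\theta=1-\ell(u)/2$ lies in $[0,1]$. The operators

$$(I-Q/2)^n=I-\tfrac12(1+\theta+\dots+\theta^{n-1})Q$$

have norm at most one, so $\theta<1$. In the limit, $\|I-Q/\ell(u)\|\le1$. Thus $\ell/\|\ell\|$ belongs to a contractive pair, and $\sigma(d)\ge\gamma$, a contradiction. ∎

**Lemma 3.3** Let $X$ be uniformly convex and infinite dimensional. Suppose that every closed subspace of finite codimension contains unit vectors $d$ with $\sigma(d)$ arbitrarily small. Then there is a fixed point free nonexpansive $T:X\to CB(X)$ with values in $B_X$.

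**Proof.** *Step 1: a bounded tube of infinite length.* Take the norm of Lemma 2.2, with $\|x\|\le|x|\le\Lambda\|x\|$. Put $\gamma_j=2^{-j}/(400\Lambda)$ for $j\ge1$. Choose unit vectors $d_j$ such that

$$\sigma(d_j)<\gamma_j,\qquad\operatorname{dist}(d_j,E_{j-1})\ge1/3,\qquad\text{where } E_{j-1}=\operatorname{span}\{d_1,\dots,d_{j-1}\}.$$

To do so, take finitely many unit functionals that norm $E_{j-1}$ within a factor $2$, and choose $d_j$ in their common kernel. For $e\in E_{j-1}$ we then have $\|e\|\le2\|d_j+e\|$, and hence $1\le3\|d_j+e\|$.

Let $\Gamma:[0,\infty)\to X$ be the polygonal path whose values at $0,1,2,3,\dots$ are

$$d_1,\quad d_1+d_2,\quad d_2,\quad d_2+d_3,\quad\dots$$

On each interval $[i,i+1)$ its right derivative is $\pm d_j$ for some $j$, and each $j$ occurs at most twice. Let $r$ be continuous, with $r(0)=1/200$ and slope $\Lambda\gamma_j$ on that interval. Then $r\le1/100$.

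For $t\in[2j-2,2j]$ we have $\Gamma(t)=ad_j+bd_{j+1}$, where $a,b\ge0$ and $\max(a,b)=1$. The distance from this point to $E_{j-1}$ is at least $\max(b/3,\,a/3-b)\ge1/12$. Hence

$$\|\Gamma(t)-\Gamma(t')\|\ge1/12\qquad\text{if }|t-t'|\ge4. \tag{3.6}$$

Let $U$ be the set of $z$ such that $|\Gamma(t)-z|\le r(t)$ for some $t$. By (3.6) there is a largest such $t$, which we denote by $\tau(z)$. Since $2(1/40+1/100)<1/12$, (3.6) also shows that

$$\tau\text{ is bounded on }U\cap\big(x+\tfrac1{40}B_X\big)\text{ for every }x\in X. \tag{3.7}$$

*Step 2: one move.* Let $z\in U$ and $t=\tau(z)$, and let $w$ be a unit vector. By maximality, $|\Gamma(t)-z|=r(t)$ and $|\Gamma(t')-z|>r(t')$ for $t'>t$. Let $m$ be the derivative of $|\cdot|$ at $\Gamma(t)-z$, so that $1\le\|m\|\le\Lambda$. Comparing right derivatives at $t$ gives $|m(d_j)|\ge\Lambda\gamma_j$, where $j$ belongs to the interval containing $t$.

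Apply Lemma 3.2 to $d_j$, $\gamma_j$ and $\ell=m/\|m\|$. It gives unit vectors $v,\varphi$ with

$$\varphi(v)=1,\qquad m(v)\ge\kappa_j,\qquad\varphi(w)\ge\kappa_j,$$

where $\kappa_j\in(0,1)$ depends only on $j$. By uniform smoothness there is $s_j\in(0,1/100]$, also depending only on $j$, such that $z'=z+s_jv$ satisfies

$$|\Gamma(t)-z'|\le r(t)-s_j\kappa_j/2 .$$

The path $\Gamma$ is $\Lambda$-Lipschitz for $|\cdot|$, and $r$ increases. Hence $z'\in U$ and $\tau(z')\ge t+h_j$, where $h_j=s_j\kappa_j/(2\Lambda)$.

Regard $\kappa_j$ and $h_j$ as positive step functions $\kappa(t)$ and $h(t)$, and put

$$\omega(t)=\exp\Big(-\int_0^t\max_{0\le t'\le s}\frac{\log(1/\kappa(t'))}{h(t')}\,ds\Big).$$

This function is positive and decreasing, and $\omega(t+h(t))\le\kappa(t)\omega(t)$.

Call $(z,z',\varphi)$ an *edge* if $z,z'\in U$, $\|\varphi\|=1$ and $0<\varphi(z'-z)=\|z'-z\|\le1/100$. Taking $w=(z-x)/\|z-x\|$ above, we have proved the following.

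(∗) If $z\in U$ and $\|z-x\|\ge\omega(\tau(z))$, then there is an edge $(z,z',\varphi)$ with

$$\tau(z')\ge\tau(z)+h(\tau(z)),\qquad\varphi(z-x)\ge\omega(\tau(z')).$$

*Step 3: the mapping.* Let $G(x)$ be the set of $y$ for which there is an edge $(z,z',\varphi)$ with

$$y\in[z,z'],\qquad\varphi(y-x)\ge\omega(\tau(z')). \tag{3.8}$$

Then $G(x)\subset3B_X$. By (∗), $G(x)\ne\emptyset$ for some $x$.

Let $y\in G(x)$ and $x'\in X$. Move $x$ along the segment to $x'$ with unit speed, and at the same time move $y$ towards $z'$ with unit speed. Since $\varphi(y)$ grows at rate $1$, (3.8) is preserved. If $y$ reaches $z'$, then (3.8) shows that (∗) applies to $z'$ and the current position of $x$. We then continue along the edge given by (∗).

Only finitely many edges are completed in the time $\|x'-x\|$. Otherwise their endpoints would converge. At the same time their $\tau$-values would tend to infinity, because $h$ is bounded below on bounded intervals. This contradicts (3.7). We therefore end at a point $y'\in G(x')$ with $\|y'-y\|\le\|x'-x\|$.

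So every $G(x)$ is nonempty, and $x\mapsto\overline{G(x)}$ is nonexpansive.

Finally, fix $x$ and let $t_x$ be a bound in (3.7). If $y\in G(x)$ and $\|y-x\|\le1/100$, then the edge in (3.8) has $\|z'-x\|\le1/50$. Hence $\|y-x\|\ge\omega(t_x)>0$. Thus $x\notin\overline{G(x)}$, and $Tx=\frac13\overline{G(3x)}$ is the required mapping. ∎

**Lemma 3.4** Let $X$ be uniformly convex. Suppose that $\sigma(x)\ge\gamma_0\|x\|$, with $\gamma_0>0$, on a closed subspace of finite codimension. Then $X$ is isomorphic to a Hilbert space.

**Proof.** Consider the operator $x\mapsto(\ell(x))$ into the bounded functions on the set of contractive pairs. It has closed range and a finite dimensional kernel $X_0$. Every contractive pair induces one on the uniformly convex space $X/X_0$. Passing to this quotient, we may assume that $X\ne\{0\}$ and, for some $\gamma\in(0,1]$,

$$\sigma(x)\ge\gamma\|x\|,\qquad\forall x\in X. \tag{3.9}$$

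*Step 1: Euclidean structures.* Let $\mathcal G$ be a finite set of contractive pairs, and let $E$ be the span of their vectors. Let $|\cdot|_{\mathcal G}$ be the Euclidean norm on $E$ from Lemma 2.3. We claim that

$$|\ell(x)|\,|w|_{\mathcal G}\le C_0|x|_{\mathcal G},\qquad x\in E,\ (\ell,w)\in\mathcal G. \tag{3.10}$$

If $\dim E=1$, this holds for any norm. Otherwise let $u=w/|w|_{\mathcal G}$, let $\nu$ be a unit normal to $E\cap\ker\ell$, and let $Q$ be the orthogonal projection onto $u^\perp$. The map $x\mapsto x-\ell(x)w$ takes $B_E$ onto $B_E\cap\nu^\perp$ and does not change $Qx$. Hence

$$B_E\cap u^\perp\subset QB_E=Q(B_E\cap\nu^\perp).$$

Taking volumes, we get

$$\operatorname{vol}(B_E\cap u^\perp)\le|\langle u,\nu\rangle|\operatorname{vol}(B_E\cap\nu^\perp).$$

Thus $|\langle u,\nu\rangle|\ge1/C_0$. Since $\ell(x)=\langle x,\nu\rangle/\langle w,\nu\rangle$, (3.10) follows.

Fix an ultrafilter on the directed family of all finite sets $\mathcal G$ that contains every tail. For a contractive pair $\pi=(\ell,w)$, and for $x$ in the linear span of the vectors of all contractive pairs, put

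$$q_\pi(x)=\lim_{\mathcal G}\ |x|_{\mathcal G}/|w|_{\mathcal G}\in[0,\infty].$$

On the subspace where it is finite, $q_\pi$ is a seminorm satisfying the parallelogram law. For $\pi'=(\ell',w')$ put $\rho(\pi,\pi')=q_\pi(w')$. Then $\rho(\pi',\pi)=1/\rho(\pi,\pi')$, and

$$|\ell(x)|\le C_0q_\pi(x),\qquad q_\pi(x)=\rho(\pi,\pi')\,q_{\pi'}(x). \tag{3.11}$$

The identity holds whenever the product is not $0\cdot\infty$.

*Step 2: there are finitely many scales.* Put $R=3/\gamma$. Choose positive integers $n$ and $m$ with

$$(1-\delta(1/R))^{n-1}<1/(2R),\qquad2\big(1-\delta(1/(2n))\big)^m\le1/n,$$

and put $K=4C_0(m+n)$. We claim that there are no contractive pairs $\pi_i=(\ell_i,w_i)$, $1\le i\le n$, with

$$\rho(\pi_i,\pi_j)\notin[K^{-2},K^2]\qquad\text{for all }i\ne j. \tag{3.12}$$

Suppose that there are. Fix $i$ and start with $y=w_i$. As long as some $\pi=(\ell,w)$ with $\rho(\pi_i,\pi)<1/K$ has $|\ell(y)|>1/n$, replace $y$ by $y-\ell(y)w$. Throughout, $\|y\|\le2$. By (2.3) the process stops after at most $m$ steps, at a vector $y_i$. We have

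$$q_{\pi_i}(y_i-w_i)\le2m/K\le1/(2C_0).$$

Hence $\|y_i\|\ge\ell_i(y_i)\ge1/2$ and $q_{\pi_i}(y_i)\le2$.

Let $\pi=(\ell,w)$ be any contractive pair. There are three cases.

* If $\rho(\pi_i,\pi)<1/K$, then $|\ell(y_i)|\le1/n$ by construction.
* If $\rho(\pi_i,\pi)>K$, then $|\ell(y_i)|\le2C_0/K\le1/n$ by (3.11).
* The remaining case occurs for at most one $i$, by (3.12), and there $|\ell(y_i)|\le2$.

So $\sum_i|\ell(y_i)|\le3$. By (3.9), every sum $\pm y_1\pm\dots\pm y_k$ has norm at most $R$.

Let $s$ be such a sum with $k<n$. Since $\|2y_{k+1}\|\ge1$, (2.1) gives

$$\|s\|\le(1-\delta(1/R))\max_\pm\|s\pm y_{k+1}\| .$$

Choosing the signs successively, we obtain a sum of norm at least $\frac12(1-\delta(1/R))^{1-n}>R$. This contradiction proves the claim.

Take a maximal family satisfying (3.12). It is finite, and every contractive pair has ratio $\rho\in[K^{-2},K^2]$ with one of its members. Hence the equivalence relation $0<\rho<\infty$ has finitely many classes $\mathcal P_1,\dots,\mathcal P_J$. Moreover, there is $K_1<\infty$ such that $\rho\le K_1$ within each class.

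Order the classes so that $\rho(\pi,\pi')=0$ when $\pi'$ lies in an earlier class than $\pi$. By (3.11), the functionals of each class vanish on the vectors of all earlier classes.

*Step 3: each scale is Hilbertian.* Let $W_j$ be the linear span of the vectors of $\mathcal P_1\cup\dots\cup\mathcal P_j$, and let $Y_j$ be its closure. Let $Z_j$ be the common kernel of the corresponding functionals. Put $Y_0=\{0\}$ and $Z_0=X$.

The unique point of least norm in $x+Y_j$ is fixed by every projection from the first $j$ classes, so it lies in $Z_j$. The functionals of all classes vanish on $Y_j\cap Z_j$, so this intersection is zero by (3.9). Thus $X=Y_j\oplus Z_j$. Also $Y_J=X$, since $Z_J=\{0\}$. Therefore $X$ is isomorphic to the finite direct sum of the spaces $Y_j/Y_{j-1}$.

Fix $j$. Let $q=q_\pi$ for one $\pi\in\mathcal P_j$, and note that $q$ is finite on $W_j$. For $x\in Y_j$ let $\bar x$ be its class modulo $Y_{j-1}$, and let $x'$ be the point of least norm in this class. Only functionals of $\mathcal P_j$ can be nonzero at $x'$, and they agree at $x$ and $x'$. Hence

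$$\gamma\|\bar x\|\le\sup_{(\ell,w)\in\mathcal P_j}|\ell(x)|. \tag{3.13}$$

For $x\in W_j$ the right side is at most $C_0K_1q(x)$. So $x\mapsto\bar x$ extends to a bounded operator $S:H_j\to Y_j/Y_{j-1}$, where $H_j$ is the Hilbert space obtained by completing $W_j/\ker q$.

Let $\theta=1-\delta(\gamma/2)$ and $x\in Y_j$. By (3.13) and (2.3), applied to $x'$, there are a vector $w$ of $\mathcal P_j$ and a number $a$ with

$$|a|\le\|\bar x\|,\qquad\|\bar x-a\bar w\|\le\theta\|\bar x\| .$$

Iterating gives $\bar x=\sum_{k\ge0}a_k\bar w_k$, with vectors $w_k$ of $\mathcal P_j$ and $|a_k|\le\theta^k\|\bar x\|$. Since $q(w_k)\le K_1$, the series $\sum a_kw_k$ converges in $H_j$. Thus $S$ is onto, and $Y_j/Y_{j-1}$ is isomorphic to a Hilbert space. ∎

**Theorem 3.2** Let $X$ be a uniformly convex Banach space that is not isomorphic to a Hilbert space. Then there is a nonexpansive $T:X\to CB(X)$, with values in $B_X$, that has no fixed point.

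Consequently, the following are equivalent for a Banach space $X$.

(i) $X$ is isomorphic to a Hilbert space.

(ii) For some equivalent uniformly convex norm, every nonexpansive self-map with nonempty closed values of a nonempty bounded closed convex set has a fixed point.

(iii) $X$ has property (F) for some equivalent uniformly convex norm.

**Proof.** In the first assertion $X$ is infinite dimensional. By Lemma 3.4 it satisfies the hypothesis of Lemma 3.3, which gives $T$. This also proves (iii)⇒(i). Corollary 3.1 gives (i)⇒(ii), and (ii)⇒(iii) follows by restricting $T$ to a large ball. ∎

The last theorem shows that property (F) does not force the norm itself to be Hilbertian. It also shows that a norm equivalent to a Hilbert norm need not have (F).

**Theorem 3.3** (a) For $1<p<\infty$ and every Hilbert space $H$, the uniformly convex space $\mathbb R\oplus_pH$ has property (F).

(b) If $E$ is a strictly convex normed plane that is not Euclidean, then $\ell_2(E)$ fails (F). Hence, for uniformly convex $X$, Lim's theorem holds for closed values in $\ell_2(X)$ if and only if $X$ is isometric to a Hilbert space.

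**Proof.** (a) Let $T$ be nonexpansive, with range in the ball of radius $R$. Put

$$Sh=\{k\in H:(t,k)\in T(t,h)\text{ for some }t\in\mathbb R\}.$$

These sets are uniformly bounded, and they are closed because $|t|\le R$. A fixed point of $S$ gives one of $T$. By Corollary 3.1 it suffices to show that $S$ has nonempty values and is nonexpansive.

Let $(s,k)\in T(t,h)$ with $\eta=s-t>0$. The case $s<t$ is symmetric. Put $\theta=\min(\eta,1)$. Starting from $(t,s,k)$, define $t_{j+1}=t_j+(s_j-t_j)/3$. By (2.2), choose $(s_{j+1},k_{j+1})\in T(t_{j+1},h)$ within $(1+\theta)(t_{j+1}-t_j)$ of $(s_j,k_j)$.

Inductively $t_j\le s_j\le R$. So $t_j$ increases to a limit $t+D$ with $D\le2R+\eta$, and $(s_j,k_j)$ converges to a point $(t+D,k')$. Then $k'\in Sh$ and

$$\|k'-k\|^p\le(1+\theta)^pD^p-|D-\eta|^p .$$

Thus $Sh\ne\emptyset$, and

$$\operatorname{dist}(k,Sh)\to0\quad\text{uniformly as }|s-t|\to0. \tag{3.14}$$

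Now let $(t_0,k_0)\in T(t_0,h_0)$ and $h_1\in H$. Fix $\kappa\in(0,1)$ and $\tau,\mu>0$. On the graph of $T$ consider

$$\Phi(t,h,s,k)=\|h-h_1\|+\kappa\big(\tau^2+\|k-k_0\|^2\big)^{1/2}+\mu(s-t)^2 .$$

Its initial value is at most $\Phi_0=\|h_0-h_1\|+\tau$.

Consider a point with $\Phi\le\Phi_0$ and $h\ne h_1$. Put $q=p/(p-1)$ and $a=2\mu|s-t|\le2\sqrt{\mu\Phi_0}$. The derivative of $\Phi$ in $(t,h)$ has norm $(a^q+1)^{1/q}$. The derivative in $(s,k)$ has norm at most $(a^q+\kappa^q)^{1/q}$. These differ by at least some $\alpha>0$ that does not depend on the point.

Move $(t,h)$ a small distance $\lambda$ in the direction of steepest descent, and use (2.2) with $\theta=\lambda$. This lowers $\Phi$ by at least $\alpha\lambda-o(\lambda)$, while the point of the graph moves by at most $3\lambda$. Hence Lemma 2.1 with $\theta=\alpha/4$ gives a point with

$$h=h_1,\qquad\kappa\|k-k_0\|\le\Phi_0,\qquad\mu(s-t)^2\le\Phi_0 .$$

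Let $\kappa\to1$, $\tau\to0$ and $\mu\to\infty$. By (3.14), $\operatorname{dist}(k_0,Sh_1)\le\|h_0-h_1\|$, as required.

(b) The space $\ell_2(E)$ is uniformly convex [22]. Let $((\ell_i),(w_i))$ be a contractive pair, with $w_1\ne0$, say. Suppose that $\ell_j\ne0$ for some $j\ne1$.

The derivative $J$ of $\frac12\|\cdot\|^2$ on $E$ exists at $0$ and off countably many lines through $0$, and it is homogeneous. Fix a point of differentiability $e'$ with $\ell_j(e')=1$. For any point of differentiability $e$, let $x$ have coordinates $x_1=e$ and $x_j=-\ell_1(e)e'$, the others being zero. Then $\ell(x)=0$, so $\|x+tw\|^2$ is least at $t=0$. Hence

$$Je(w_1)=\ell_1(e)\,Je'(w_j),$$

which is linear in $e$. Integrating along a line $e+\mathbb Rw_1$ that misses $0$, we see that $\|e+tw_1\|^2$ is a quadratic polynomial in $t$. So $E$ is Euclidean, a contradiction.

Thus $\ell$ is supported on one coordinate, and $\sigma(x)\le\sup_i\|x_i\|$. Take infinitely many disjointly supported vectors, each with $n$ equal nonzero coordinates. On their span $\sigma\le n^{-1/2}\|\cdot\|$, and this span meets every subspace of finite codimension nontrivially. So Lemma 3.3 applies.

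Finally, a uniformly convex $X$ that is not a Hilbert space contains such a plane $E$, by the parallelogram law. The unit ball of $\ell_2(E)$ is then a bounded closed convex subset of $\ell_2(X)$ that carries a counterexample. The converse is Corollary 3.1. ∎

**Remark 3.2** Theorem 3.2 shows that the passage from strongly monotone to merely monotone operators, sought in [1], cannot be made for closed bounded values in any uniformly convex space that is not isomorphic to a Hilbert space. Already (1.2) may have no solution there.

In Hilbert spaces, Theorem 3.1 solves (1.1) whenever $g$ is bijective, $D(A)$ is bounded, and $M$ is relaxed monotone with weakly compact values. To see that the graph of $F$ is then closed, let $x_k\to x$ and $m_k+a_k\to f$, with $m_k\in Mx_k$ and $a_k\in Ax_k$. Since $\operatorname{dist}(m_k,Mx)\to0$, a subsequence of $\{m_k\}$ tends weakly to some $m\in Mx$. Maximality of $A$ gives $f-m\in Ax$.

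**Remark 3.3** We do not settle whether the mapping in Theorem 3.2 can be chosen with convex values, or whether uniform convexity can be omitted from that theorem.
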